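# A Short Proof of the Gross Error Sensitivity Bound for Differentially Private Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Differential privacy limits how strongly an estimator may react to a single observation. Chaudhuri and Hsu (2012) showed that, as a result, the error of any private estimator of a statistical functional must grow with the functional's Gross Error Sensitivity (GES).

This note proves their theorem directly from the definition of privacy. We cap the estimator's error at the size of the shift it is meant to detect, and differentiate the expected capped error with respect to the amount of contamination. The proof needs no coupling of samples, no group privacy bound and no reduction to hypothesis testing. It covers the full range of parameters and improves the constant from $1/16$ to $1/8$. The same idea removes the packing argument from their lower bound in terms of range.

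## 1. Introduction

Differential privacy (Dwork et al., 2006b) requires the output of an algorithm to depend only weakly on each entry of its input. Robust statistics asks a similar question about a functional $T$: how far can $T(F)$ move when a small fraction of the distribution $F$ is relocated to one point? The answer is measured by the *Gross Error Sensitivity* (Hampel, 1974).

The main theorem of Chaudhuri & Hsu (2012, Theorem 1) makes the relation quantitative. Given $n$ samples, an $(\alpha,\delta)$-differentially private estimator with small $\delta$ cannot follow a contamination of mass $\rho\approx 1/(\alpha n)$. Either at $F$ or at a contaminated version of $F$, its error is at least a constant multiple of $\rho$ times the GES at scale $\rho$.

In this note, we ask how little is needed to prove this. The usual approach first shows that a private algorithm cannot tell the two distributions apart, and then converts that fact into a bound on the estimation error. We instead apply privacy to the error itself. Suppose the contamination moves $T$ by $\Delta$, and cap the distance from the output to $T(F)$ at $\Delta$. One entry changes the expected capped distance by at most $(\alpha+\delta)\Delta$, so the contamination changes it by at most $n\rho(\alpha+\delta)\Delta$. An accurate estimator would have to move it from nearly $0$ to nearly $\Delta$.

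We then use the same quantity to prove the second lower bound of Chaudhuri & Hsu, which concerns the range of $T$. We do not revisit their upper bounds.

**Related Work**

The connection between privacy and robustness goes back to Dwork & Lei (2009). The theorem proved here, and the choice of the two distributions in its proof, are due to Chaudhuri & Hsu (2012). They couple samples from the two distributions and control the number of differing entries through the median of the binomial distribution. They then invoke a separate lemma on estimation from data sets that differ in many entries.

Later work gives other routes through private versions of Le Cam's method. Acharya et al. (2021) and Lalanne et al. (2023) bound the error of private tests by combining couplings with group privacy, and Theorem 1 of the latter paper is strong enough to recover the original constant. The simplest earlier route we know is that of Barber & Duchi (2014, Section 3.1), which gives the theorem up to the constant. It passes to total variation privacy, proves a contraction inequality for the output distributions, applies Le Cam's testing bound, and reduces estimation to testing.

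Relative to that route, our proof replaces the last two steps by the triangle inequality. In place of the contraction inequality, it differentiates a single polynomial. This derivative is the infinitesimal form of the hybrid argument, so the saving over Barber & Duchi is smaller than the saving over the original proof.

Each of our ingredients has precedents. The product rule we use is known in the binary case as the Margulis–Russo formula (Margulis, 1974; Russo, 1981). Fingerprinting and score attack arguments also differentiate an expectation in a parameter of the data distribution, and integrate the privacy inequality up to a threshold (Kamath et al., 2022; Cai et al., 2023). Chakraborty et al. (2026, Theorem 1) avoid testing by using the triangle inequality and a coupling, for estimators whose output moves by a bounded amount in expectation when one entry changes. Privacy alone supplies no such bound (Example 1). What we add is the combination: with the cap placed at $\Delta$, the cost of privacy becomes a fraction of the quantity being bounded, and nothing further is needed.

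## 2. Preliminaries

A data set is an element of $\mathcal X^n$, and two data sets are *neighbors* if they differ in at most one entry. An estimator $\mathcal A$ is a randomized algorithm, that is, a Markov kernel, from $\mathcal X^n$ to $\mathbb R$.

**Definition 1** (Dwork et al., 2006a;b)**.** The estimator $\mathcal A$ is *$(\alpha,\delta)$-differentially private* if, for all neighbors $D,D'$ and all measurable $S\subseteq\mathbb R$,

$$\Pr_{\mathcal A}[\mathcal A(D')\in S]\le e^{\alpha}\Pr_{\mathcal A}[\mathcal A(D)\in S]+\delta .$$

Let $\mathcal F$ be a family of distributions on $\mathcal X$, and let $T\colon\mathcal F\to\mathbb R$ be any functional. We write $\delta_x$ for the point mass at $x$, $F^n$ for the $n$-fold product of $F$, and $d_{\mathrm{TV}}$ for total variation distance. The *error* of $\mathcal A$ at $F$ is

$$\operatorname{err}(F):=\mathbb E_{D\sim F^n}\,\mathbb E_{\mathcal A}\,|\mathcal A(D)-T(F)| .$$

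**Definition 2.** The *gross error sensitivity of $T$ at $F$ at scale $\rho>0$* is

$$\mathbf{GES}_\rho(T,F):=\frac1\rho\,\sup_{x\in\mathcal X}\big|T\big((1-\rho)F+\rho\delta_x\big)-T(F)\big| .$$

This definition presupposes that $(1-\rho)F+\rho\delta_x\in\mathcal F$ for every $x$, as happens when $\rho\le1$ and $\mathcal F$ contains all distributions. We assume nothing else about $\mathcal F$.

## 3. Lower Bounds

We first prove the main theorem, and then reuse two lines of its proof to obtain the bound in terms of range.

### 3.1. The Bound in Terms of Gross Error Sensitivity

**Theorem 1.** *Let $0<\alpha<\frac{\ln2}{2}$ and $0\le\delta<\frac{\alpha}{23}$, and let $\mathcal A$ be $(\alpha,\delta)$-differentially private. Let $n\in\mathbb N$ and $\rho:=\frac1n\lceil\frac{\ln 2}{2\alpha}\rceil$. For every $F\in\mathcal F$ at which $\mathbf{GES}_\rho(T,F)$ is defined and finite, there is a $G\in\mathcal F$ with $d_{\mathrm{TV}}(F,G)\le\rho$ such that*

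$$\max\{\operatorname{err}(F),\operatorname{err}(G)\}\ \ge\ \frac{\rho}{8}\,\mathbf{GES}_\rho(T,F).$$

This is Theorem 1 of Chaudhuri & Hsu (2012), with $1/8$ in place of $1/16$. Their proof begins by choosing a point that attains the supremum in Definition 2, so it also takes the GES to be defined and finite. We do not need the supremum to be attained.

When the GES is infinite, inequality (4) below shows that $\max\{\operatorname{err}(F),\operatorname{err}(G)\}$ is unbounded over the admissible $G$. One cannot ask for a single $G$ with infinite error, because the estimator $\mathcal A\equiv0$ has finite error at every distribution.

The following example explains why the proof caps the error.

**Example 1.** Fix $x\in\mathcal X$ and $M>0$. Let $\mathcal A$ output $T(F)+M$ with probability $\delta$ if the data set contains $x$, and output $T(F)$ in all other cases. This estimator is $(0,\delta)$-differentially private. Yet changing one entry can increase $\mathbb E_{\mathcal A}|\mathcal A(D)-T(F)|$ by $\delta M$, and $M$ is arbitrary. With the distance capped at $\Delta$, the increase is at most $\delta\Delta$.

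*Proof of Theorem 1.* Fix $x\in\mathcal X$. Put $G_t:=F+t(\delta_x-F)$ for $0\le t\le\rho$, and let $G:=G_\rho$ and $\Delta:=|T(G)-T(F)|$. Then $d_{\mathrm{TV}}(F,G)\le\rho$, and each $G_t$ is a mixture of $F$ and $G$. Define

$$f(D):=\mathbb E_{\mathcal A}\min\{|\mathcal A(D)-T(F)|,\Delta\}=\int_0^{\Delta}\Pr_{\mathcal A}\big[|\mathcal A(D)-T(F)|>s\big]\,ds .$$

For neighbors $D,D'$, applying Definition 1 under the integral gives

$$f(D')\le e^{\alpha}f(D)+\delta\Delta . \tag{1}$$

Since $0\le f\le\Delta$, it follows that $f(D')-f(D)\le(1-e^{-\alpha})f(D')+\delta\Delta\le(\alpha+\delta)\Delta$.

Let $u(t):=\int f\,dG_t^n$. Each of the $n$ factors $G_t$ is affine in $t$, so $u$ is a polynomial. By the product rule,

$$u'(t)=\sum_{i=1}^n\int f\,d\big(G_t^{\,i-1}\times(\delta_x-F)\times G_t^{\,n-i}\big)\ \le\ n(\alpha+\delta)\Delta , \tag{2}$$

because the $i$-th term is an average of differences $f(D')-f(D)$, where $D'$ is $D$ with its $i$-th entry set to $x$.

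The triangle inequality gives $\Delta\le|a-T(G)|+\min\{|a-T(F)|,\Delta\}$ for every real $a$. Taking $a=\mathcal A(D)$ with $D\sim G^n$ and averaging, we get

$$\Delta\le\operatorname{err}(G)+\int f\,dG^n . \tag{3}$$

The last integral is $u(\rho)$, and $u(0)\le\operatorname{err}(F)$. Hence, by (2),

$$\Delta\le\operatorname{err}(G)+\operatorname{err}(F)+n\rho(\alpha+\delta)\,\Delta . \tag{4}$$

It remains to insert the parameters. As $\frac{\ln2}{2\alpha}>1$, rounding it up at most doubles it, so $n\rho(\alpha+\delta)\le\frac{24}{23}\ln2<0.73$. Choose $x$ so that $\Delta\ge\frac{25}{27}\,\rho\,\mathbf{GES}_\rho(T,F)$. Then (4) yields

$$\operatorname{err}(F)+\operatorname{err}(G)\ \ge\ 0.27\,\Delta\ \ge\ \frac{\rho}{4}\,\mathbf{GES}_\rho(T,F),$$

and the larger of the two errors is at least half of this. $\square$

### 3.2. The Bound in Terms of Range

Chaudhuri & Hsu (2012, Theorem 2) also consider functionals that take every value in an interval $[\lambda,\lambda']$. They show that any $(\alpha,0)$-differentially private estimator then has error at least $\frac14\cdot\frac{\lambda'-\lambda}{2+e^{\alpha n}}$ at some distribution. Their proof packs the interval with about $e^{\alpha n}$ values of $T$.

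The two endpoints are enough, and they give a larger bound. Asi & Duchi (2020, Theorem 1) prove a bound of similar form for functions of a fixed data set.

**Theorem 2.** *Let $\mathcal A$ be $(\alpha,0)$-differentially private, and let $F,G\in\mathcal F$ satisfy $T(F)=\lambda\le\lambda'=T(G)$. Then*

$$\max\{\operatorname{err}(F),\operatorname{err}(G)\}\ \ge\ \frac{\lambda'-\lambda}{1+e^{\alpha n}} .$$

*Proof of Theorem 2.* Define $f$ as above, with $\Delta:=\lambda'-\lambda$. Inequalities (1) and (3) used neither the form of $G$ nor the restriction on $\alpha$, so they still hold. Any two data sets $D,D'$ are joined by $n$ steps between neighbors, so (1) with $\delta=0$ gives $f(D')\le e^{\alpha n}f(D)$. Average over independent $D\sim F^n$ and $D'\sim G^n$, and substitute into (3). This gives $\Delta\le\operatorname{err}(G)+e^{\alpha n}\operatorname{err}(F)$, which implies the claim. $\square$

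## 4. Conclusions

Both lower bounds follow from applying the definition of privacy to the capped error. The proof also shows why gross error sensitivity appears. The derivative $u'(0)$ is the influence function, at $x$, of the functional $H\mapsto\int f\,dH^n$ at $F$, and (2) says that privacy bounds it. A private estimator thus has bounded influence of its own, and it cannot track a functional whose influence is much larger.
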